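# The Speed of the Weighted Randomized Sparse Kaczmarz Method Can Depend Arbitrarily on Its Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weighted randomized sparse Kaczmarz method samples each of the $m$ equations of $Ax=b$ in proportion to the $p$-th power of its residual. Its known convergence bound improves as $p$ grows. We ask whether the method itself does. Let $T_p$ be the number of iterations that halves the expected Bregman distance from every starting point. For the inexact step we prove $T_\infty/8\le T_p\le 8m^{2/(p+2)}T_\infty$, and we show that any continuous behavior between these limits occurs. Given $\eta>0$ and a continuous $\phi$ with $0\le\phi(p)\le 2/(p+2)$ on a compact interval of positive exponents, there are systems in a fixed dimension with $T_\infty=O(1)$ and $m^{\phi(p)-\eta}\le T_p\le m^{\phi(p)+\eta}$. The asymptotic convergence rate follows the same profile. There are also systems on which $p=1.99$ and $p=2.01$ need $O(\log^2m)$ iterations while $p=2$ needs at least $m^{0.49}$. The constructions cover exact and inexact steps and every shrinkage parameter, including the classical weighted Kaczmarz method.

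## 1 Introduction

Consider a consistent linear system
$$Ax=b,\qquad A\in\mathbb R^{m\times n},\quad 0\ne b\in\mathbb R^m,\tag{1}$$
whose rows $a_1^T,\dots,a_m^T$ have unit norm. The method of Kaczmarz (1937) picks one row at a time and sets $x_{k+1}=x_k-(\langle a_i,x_k\rangle-b_i)a_i$. Strohmer and Vershynin (2009) proved that it converges linearly in expectation when the rows are drawn at random. The sparse Kaczmarz method (Lorenz et al. 2014a,b) adds the soft shrinkage $S_\lambda(x)=\max\{|x|-\lambda,0\}\operatorname{sign}(x)$ with $\lambda\ge0$:
$$x^*_{k+1}=x_k^*-t_ka_{i_k},\qquad x_{k+1}=S_\lambda(x^*_{k+1}).\tag{2}$$
Schöpfer and Lorenz (2019) showed that its randomized version converges linearly to the solution $\hat x$ of
$$\min_x f(x):=\lambda\|x\|_1+\tfrac12\|x\|_2^2\quad\text{subject to}\quad Ax=b.\tag{3}$$

Steinerberger (2021) and Jiang et al. (2020) proposed drawing row $i$ with probability proportional to $|\langle a_i,x_k\rangle-b_i|^p$. This rule runs from uniform sampling at $p=0$ to the greedy choice of a largest residual at $p=\infty$. Zhang et al. (2022) combined it with (2) to obtain the weighted randomized sparse Kaczmarz method (WRaSK). For the Bregman distance $D_k$ from $x_k$ to $\hat x$ they proved
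$$\mathbb E D_{k+1}\le\Big(1-\frac1{2\omega}\inf_{Az\neq0}\frac{\|Az\|_{p+2}^{p+2}}{\|Az\|_p^p\,\|Az\|_2^2}\Big)\mathbb E D_k,\tag{4}$$
where the error bound constant $\omega$ does not depend on $p$. Following an observation of Steinerberger, they also proved that the quotient in (4) is nondecreasing in $p$. They concluded that WRaSK improves steadily with $p$, so that the exponent does not need to be optimized.

The experiments in these papers agree with that conclusion. So do those of Coleman (2026b), until asynchronous execution makes the iteration unstable. The theory, however, compares upper bounds with one another, as do the related analyses of Nutini et al. (2016), Gower et al. (2021), Haddock and Ma (2021) and Coleman (2026a). A larger exponent makes more expected progress from a given point, but different exponents visit different points. This leads to our question: **how can the actual number of iterations depend on $p$?**

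Let $T_p$ be the number of iterations that halves $\mathbb ED_k$ from every starting point. For the inexact step, an elementary argument shows that the two ends of the family are extremal:
$$\tfrac18T_\infty\le T_p\le 8\min\{T_0,\ m^{2/(p+2)}T_\infty\}.\tag{5}$$
Our main result is that no monotonicity holds between the ends. On a compact range of positive exponents, $\log_m(T_p/T_\infty)$ can approximate any continuous function lying between $0$ and $2/(p+2)$. A single system can therefore alternate between nearly greedy speed and nearly the worst permitted speed as often as desired. Moreover, an arbitrarily small increase of $p$ can raise the iteration count from polylogarithmic to polynomial in $m$. To our knowledge these results are new even for $\lambda=0$. They also determine how far Steinerberger's bound can be from the true rate, a question he raised.

Section 2 collects the facts we need about Bregman distances. Section 3 presents the construction and the theorems. Section 4 discusses consequences, Section 5 works out a two-dimensional example, and Section 6 concludes. The longer proofs are in the appendices.

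## 2 Preliminaries

### 2.1 The Bregman distance

The conjugate of $f$ is $f^*(x^*)=\frac12\|S_\lambda(x^*)\|_2^2$, and $\nabla f^*=S_\lambda$. For a dual point $x^*$ we write $x=S_\lambda(x^*)$ and $r=Ax-b$. The Bregman distance from $x$ to $\hat x$ is
$$D(x^*):=f^*(x^*)-\langle x^*,\hat x\rangle+f(\hat x).$$
The function $D$ is convex, and its gradient $x-\hat x$ is 1-Lipschitz in $x^*$. Strong convexity of $f$ gives
$$\|r\|_\infty^2\le\|x-\hat x\|_2^2\le 2D(x^*).\tag{6}$$
We abbreviate $D_k=D(x_k^*)$.

**Lemma 1** (Schöpfer and Lorenz 2019). *There is $\omega=\omega(A,b,\lambda)<\infty$ such that $D(x^*)\le\omega\|r\|_2^2$ for all $x^*\in\mathcal R(A^T)$.*

### 2.2 The Bregman projection

Two step sizes are used in (2). The *inexact step* on row $i$ is $t=r_i$. The *exact step* minimizes $t\mapsto D(x^*-ta_i)$, and we take the minimizer of least modulus. It gives the Bregman projection onto the $i$-th hyperplane, so the new iterate satisfies the $i$-th equation. For $\lambda=0$ the two steps coincide.

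**Lemma 2** (Lorenz et al. 2014a). *Both steps satisfy $D(x^*-ta_i)\le D(x^*)-\frac12r_i^2$.*

Indeed, the Lipschitz bound gives $D(x^*-ta_i)\le D(x^*)-tr_i+\frac12t^2$ for every $t$.

## 3 The dependence of WRaSK on its exponent

### 3.1 The sampling rule and the halving time

For $0<p<\infty$, WRaSK selects row $i$ with probability $|r_i|^p/\|r\|_p^p$. The value $p=0$ means uniform sampling. The value $p=\infty$ means selecting the first row with $|r_i|=\|r\|_\infty$. If $r=0$, the iterate does not move.

**Definition 1.** The *halving time* of a row selection rule is the least integer $k\ge1$ such that $\mathbb ED_k\le\frac12D_0$ for every $x_0^*\in\mathcal R(A^T)$. The halving time for the exponent $p$ is denoted by $T_p$.

For $\lambda=0$, varying $x_0^*$ is equivalent to starting at the origin and varying $b$. The Markov property and Lemma 2 give
$$\mathbb ED_k\le 2^{-\lfloor k/T_p\rfloor}D_0.\tag{7}$$

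The constant delivered by the usual one-step analysis is
$$\mu_p=\inf\Big\{\frac{\|r\|_{p+2}^{p+2}}{\|r\|_p^p\,D(x^*)}:\ x^*\in\mathcal R(A^T),\ D(x^*)>0\Big\}.$$
Here $\|r\|_{p+2}^{p+2}/\|r\|_p^p$ means $\|r\|_2^2/m$ for $p=0$ and $\|r\|_\infty^2$ for $p=\infty$. Hölder's inequality gives, for $0\ne r\in\mathbb R^m$,
$$\frac{\|r\|_{p+2}^{p+2}}{\|r\|_p^p}\ge m^{-2/(p+2)}\|r\|_{p+2}^2\ge\max\Big\{\frac{\|r\|_2^2}m,\ m^{-2/(p+2)}\|r\|_\infty^2\Big\}.\tag{8}$$
The next lemma restates the analyses of Steinerberger (2021) and Zhang et al. (2022) in this notation.

**Lemma 3.** *For both steps and $0\le p\le\infty$, we have $T_p\le2/\mu_p$ and $\mu_p\ge\max\{\mu_0,\ m^{-2/(p+2)}\mu_\infty\}$.*

*Proof.* The second claim follows from (8). Lemma 1 and (6) give $0<\mu_p\le2$, and Lemma 2 gives $\mathbb ED_k\le(1-\mu_p/2)^kD_0$. For $k=\lfloor2/\mu_p\rfloor\ge1$, this factor is at most $(k/(k+1))^k\le\frac12$. ∎

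### 3.2 The cascade systems

Pairwise averaging on a graph (Boyd et al. 2006) is a known instance of the Kaczmarz method, also with weighted nodes (Loizou and Richtárik 2021). It can be pictured as leveling water between vessels, as in Häggström and Hirscher (2019). We use this language to build a network in which the exponent $p$ decides where the water goes.

Fix $q>0$, integers $s,L\ge1$ and a real number $N\ge2$. The *cascade* $\mathcal C(q,s,L,N)$ has $n=3L+2$ unknowns, called *vessels*. Each vessel $v$ has a capacity $\kappa_v$:

- the *tank* $U_l$ has capacity $N^{-l}$, for $0\le l\le L$;
- the *ladle* $V_l$ has capacity $N^{-l-s}$, for $0\le l<L$;
- the *spoon* $W_l$ has capacity $N^{-l-2s}$, for $0\le l\le L$.

There is also a *ground* $O$ with $\kappa_O=\infty$, which is not an unknown. A *pipe* $e=vw$ has capacity $\kappa_e=(\kappa_v^{-1}+\kappa_w^{-1})^{-1}$, so that $\frac12\min\{\kappa_v,\kappa_w\}\le\kappa_e\le\min\{\kappa_v,\kappa_w\}$. Table 1 lists all pipes.

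**Table 1.** The pipes with index $l$.

| Route out of $U_l$ | Pipes | $\kappa_e$, up to a factor 2 |
|---|---|---|
| direct drain | $U_lO$ | $N^{-l}$ |
| forward, if $l<L$ | $U_lV_l,\ V_lU_{l+1}$ | $N^{-l-s}$ |
| through the spoon | $U_lW_l,\ W_lO$ | $N^{-l-2s}$ |

For each pipe $e=vw$, the matrix $A$ contains $m_e=\lceil\kappa_e^{-1-q/2}\rceil$ copies of the unit row
$$a_e=\sqrt{\kappa_e}\,\big(\kappa_v^{-1/2}\mathbf e_v-\kappa_w^{-1/2}\mathbf e_w\big).$$
Here $\mathbf e_v$ is a standard basis vector, and the term of the ground is omitted. We set $b=A\mathbf 1$. The matrix has full column rank, so $\hat x=\mathbf 1$.

Fix $\lambda\ge0$ and $I=[p_-,p_+]\subset(0,\infty)$, and let $p,q\in I$. **Throughout, $c$ and $C$ denote positive constants that depend only on $\lambda$ and $I$.** They may change between occurrences, and $\asymp$ means equality up to such constants. Summing a geometric series shows that the number of rows is
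$$m\asymp N^{(L+2s)(q+2)/2}.\tag{9}$$

Put $u=(1+\lambda)\mathbf 1-x^*$ and $\xi=\mathbf 1-x$. The *content* and the *level* of a vessel are
$$z_v=\sqrt{\kappa_v}\,u_v,\qquad y_v=\xi_v/\sqrt{\kappa_v},$$
and $y_O=0$. The residual of the pipe $e=vw$ is $r_e=-\sqrt{\kappa_e}(y_v-y_w)$. A step of size $t$ on this pipe moves the content $F=-t\sqrt{\kappa_e}$ from $v$ to $w$. Define the *conductance*
$$\gamma_e:=m_e\kappa_e^{1+p/2}\asymp\kappa_e^{\theta},\qquad\theta:=\frac{p-q}2.\tag{10}$$
The total sampling weight of the pipe is then $m_e|r_e|^p=(\gamma_e/\kappa_e)|y_v-y_w|^p$.

The idea is that the three routes out of a tank have conductances in the proportion $N^{s\theta}:1:N^{-s\theta}$. For $p>q$ the direct drain takes almost all the water, and for $p<q$ the spoon does. For $p\approx q$ a substantial share goes forward at every stage. It keeps refilling the smallest vessels, and the method spends nearly all its steps on them. The next two lemmas make this precise, and both hold for either step size.

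**Lemma 4.** *For the cascade $\mathcal C(q,s,L,N)$:*

*(a) $D\le Cn\|r\|_\infty^2$ at every point, and hence $\mu_\infty\ge c/n$.*

*(b) If $s|\theta|\ge1+(q+2)/p$ and $N\ge C$, then $T_p\le CL^2N^{s(q+2)}\log N$.*

**Lemma 5.** *There is $C_0=C_0(\lambda,I)\ge2$ with the following property. Put*
$$\Gamma=N^{(L+2s)|\theta|},\qquad H=C_0\Gamma^2,\qquad K=nH^{2L+1},$$
*and assume $2H\le N^{1/4}$. Run WRaSK on the cascade from $x_0^*=0$.*

*(a) $\mathbb ED_k\ge c$ for all $k\le cN^L/K^2$.*

*(b) If $K^2\le cN$, then $\mathbb ED_k\ge c\exp(-kN^{1-L})$ for all $k\ge0$.*

The proofs are in Appendices B and C.

### 3.3 Convergence analysis

We begin with what holds for every system.

**Theorem 1** (Universal bounds). *Use the inexact step. Then $T_0\ge1/(4\mu_0)$, and the halving time $T$ of an arbitrary row selection rule satisfies $T\ge1/(4\mu_\infty)$. Consequently, (5) holds for all $0\le p\le\infty$.*

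The proof is in Appendix A. It extends to adaptive rules and to $\lambda>0$ the lower estimate that Strohmer and Vershynin (2009) gave for their method. We now state the main results.

**Theorem 2** (One slow exponent). *Let $q\in I$ and $\delta,\eta>0$. There is a sequence of systems with $m\to\infty$ and $n=O(\log m)$ such that, for both steps,*
$$T_q\ge m^{2/(q+2)-\eta},\qquad \sup_{p\in I,\ |p-q|\ge\delta}T_p=O(\log^2m),\qquad T_\infty=O(\log m).$$
*The run with exponent $q$ from $x_0^*=0$ satisfies $\mathbb E\|x_k-\hat x\|_2^2\ge c$ for all $k\le m^{2/(q+2)-\eta}$.*

**Theorem 3** (Arbitrary profiles). *Let $\eta>0$, and let $\phi:I\to\mathbb R$ be continuous with $0\le\phi(p)\le2/(p+2)$. There are $n$ and $C_1$ such that, for every sufficiently large $m$, some system (1) of size $m\times n$ has the following properties for both steps.*

*(a) $T_\infty\le C_1$.*

*(b) $m^{\phi(p)-\eta}\le T_p\le m^{\phi(p)+\eta}$ for all $p\in I$.*

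*(c) For all $p\in I$ and all $k\ge0$, the run from $x_0^*=0$ satisfies*
$$C_1^{-1}\exp\Big(-\frac{k}{m^{\phi(p)-\eta}}\Big)\le\mathbb E\|x_k-\hat x\|_2^2\le C_1\exp\Big(-\frac k{m^{\phi(p)+\eta}}\Big).$$

Theorems 2 and 3 are proved in Appendix D.

**Remark 1.**

(a) For the inexact step and any $p,q$, Lemma 3 and Theorem 1 give $T_q\le8m^{2/(q+2)}T_p$. By Theorem 2, this power of $m$ is optimal for every pair of distinct $p,q\in(0,\infty)$. Knowing that $q>p$ does not improve it.

(b) Theorem 3(c) holds for all $k$. The effect therefore appears in the asymptotic mean square rate from the standard starting point.

(c) The bound (4) and its monotonicity are correct. What fails is the inference from the bound to the method.

(d) Theorem 1 compares worst starting points. It does not order the runs from one given starting point.

## 4 Some remarks about the exponent

### 4.1 The sharpness of the one-step bound

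For $\lambda=0$, the factor $1-\mu_p/2$ is exactly the bound of Steinerberger (2021), who asked whether it gives the optimal rate. For the inexact step, Lemma 3 and Theorem 1 yield
$$T_p\le\frac2{\mu_p}\le8m^{2/(p+2)}T_p.$$
At $p=0$ and $p=\infty$ they also yield $2/\mu_p\le8T_p$.

For every $0<p<\infty$, the power $2/(p+2)$ cannot be reduced. Take $q$ slightly larger than $p$ and apply Theorem 3 with $\phi(p)=0$ and $\phi(q)=2/(q+2)$. Then $T_p\le m^\eta$. On the other hand, the monotonicity of $\mu_p$ (Zhang et al. 2022, Section 4.2) gives
$$2/\mu_p\ge2/\mu_q\ge T_q\ge m^{2/(q+2)-\eta}.$$

### 4.2 The choice of the exponent

If $p\ge\ln m$, then $m^{2/(p+2)}\le e^2$. With the inexact step, $T_p$ is then at most $8e^2$ times the halving time of any row selection rule. Section 5 shows that $p$ must be at least of order $\log m$ for a guarantee of this kind. The empirical choice $p=m/40$ of Zhang et al. (2022) is in the safe range for large $m$.

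### 4.3 The sampling Kaczmarz–Motzkin rule

A second bridge between the uniform and greedy rules draws a uniformly random set $\tau$ of $\beta$ rows and selects a largest residual within it (De Loera et al. 2017; Yuan et al. 2022). With the inexact step, its halving time $T^{(\beta)}$ is monotone up to a constant.

Define $\mu^{(\beta)}$ as the infimum of $\mathbb E\max_{i\in\tau}r_i^2/D$. The proof of Lemma 3 gives $T^{(\beta)}\le2/\mu^{(\beta)}$. The selected row always lies in $\tau$, so (11) below gives $T^{(\beta)}\ge1/(4\mu^{(\beta)})$. Since $\mu^{(\beta)}$ is nondecreasing in $\beta$,
$$T^{(\beta')}\le8T^{(\beta)}\qquad\text{for }\beta'\ge\beta.$$
Thus the halving time of this family has no analogue of Theorem 3.

### 4.4 Sparse solutions and repeated rows

Appending zero columns makes $\hat x$ as sparse as desired without changing the runs. For the exact step and $\lambda>0$, the repeated rows can even be replaced by orthonormal rows, over any prescribed number $k_0$ of iterations from the origin.

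Let $A$ come from Theorem 2 or 3. Put $\alpha=(2m)^{-1/2}$ and $B=(I_m-\alpha^2AA^T)^{1/2}$, and define
$$\tilde A=[\alpha A,\ d^{-1/2}B,\dots,d^{-1/2}B],\qquad\tilde b=\alpha b,$$
with $d$ copies of $B$. Then $\tilde A\tilde A^T=I_m$. Choose $\hat\pi$ with $\alpha A^T\hat\pi=(1+\lambda)\mathbf 1$. For large $d$, the vector $\tilde A^T\hat\pi$ is a subgradient of $f$ at $(\mathbf 1,0)$, so $(\mathbf 1,0)$ solves (3) for the new system.

A run on $A$ has $x_k^*=A^T\pi_k$, where $\pi_k=-\sum_{j<k}t_j\mathbf e_{i_j}$. Only finitely many such vectors occur for $k\le k_0$. For large $d$, the added coordinates of $\tilde A^T\pi_k/\alpha$ therefore lie in $(-\lambda,\lambda)$, also along the segments between successive iterates. By induction, the new run has iterates $(x_k,0)$, residuals $\alpha(Ax_k-b)$, steps $t_k/\alpha$ and unchanged sampling probabilities. In particular, the estimates of Theorem 3(c) hold for it for all $k\le k_0$.

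## 5 An explicit example

A single tank with a spoon shows that the comparison with $T_\infty$ in (5) is sharp up to an absolute constant, uniformly in $p$. Let $\lambda=0$, $m'\ge2$, $0<p<\infty$ and $\epsilon=(m')^{-2/(p+2)}$. Take the row $(1,0)$ once, and each of the rows $(0,1)$ and $(\sqrt\epsilon,-\sqrt{1-\epsilon})$ exactly $m'$ times. Thus $m=2m'+1$. The two coordinate rows give $\mu_\infty\ge1$, so $T_\infty\le2$.

Start with $x_0-\hat x=(1,0)$. Until the row $(1,0)$ is selected, the iterates alternate between the other two lines, and each step multiplies $D$ by $1-\epsilon$. At each such point, $m'$ rows have a residual of modulus $\sqrt\epsilon\,\|x-\hat x\|_2$. The row $(1,0)$ is therefore selected with probability at most $1/(m'\epsilon^{p/2})=\epsilon$. Hence
$$\mathbb ED_k\ge(1-\epsilon)^{2k}D_0\ge(1-2k\epsilon)D_0,$$
and
$$T_p\ge\frac1{4\epsilon}\ge\frac1{24}\,m^{2/(p+2)}\,T_\infty.$$

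Here the slowness comes from an exponent that is too small to find the single useful row. The cascade is needed to make both the smaller and the larger exponents fast.

## 6 Conclusion

For the inexact step and the worst starting point, the greedy rule is the fastest member of the weighted family and uniform sampling is the slowest, up to a factor 8. Between them, the iteration count can follow any continuous profile below $m^{2/(p+2)}T_\infty$, up to arbitrarily small powers of $m$. An exponent of order $\log m$ is necessary and sufficient to guarantee greedy speed.

The constructions are asymptotic, their constants are large, and they say nothing against the monotone behavior observed on typical test matrices. It remains open to prove monotonicity for a natural class such as Gaussian matrices.

## Appendix A. Proof of Theorem 1

Fix $x_0^*$ and let $r=Ax_0-b$ be the initial residual. Since $D$ is convex and $\nabla D(x_0^*)=x_0-\hat x$,
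$$D_0-D_k\le\langle x_0-\hat x,\ x_0^*-x_k^*\rangle=\sum_{j<k}t_j\,r_{i_j}.$$
For the inexact step, Lemma 2 gives $\sum_{j<k}t_j^2\le2(D_0-D_k)$. Taking expectations and applying the Cauchy–Schwarz inequality, we obtain
$$D_0-\mathbb ED_k\le2\sum_{j<k}\mathbb E\,r_{i_j}^2.\tag{11}$$

If the halving time $T$ is finite, taking $k=T$ gives $\frac12D_0\le2T\|r\|_\infty^2$. This holds for every $x_0^*$, so $\mu_\infty\ge1/(4T)$. For uniform sampling, $\mathbb Er_{i_j}^2=\|r\|_2^2/m$, which gives $\mu_0\ge1/(4T_0)$.

By Lemma 3,
$$T_\infty\le\frac2{\mu_\infty}\le8T_p,\qquad T_p\le\frac2{\mu_0}\le8T_0,\qquad T_p\le\frac{2m^{2/(p+2)}}{\mu_\infty}\le8m^{2/(p+2)}T_\infty.\qquad∎$$

## Appendix B. Proof of Lemma 4

### B.1 One step in the cascade

We have $\xi_v=g(u_v)$, where
$$g(u)=1-S_\lambda(1+\lambda-u)=\begin{cases}u,&u\le1,\\1,&1\le u\le1+2\lambda,\\u-2\lambda,&u\ge1+2\lambda.\end{cases}$$
The function $g$ is nondecreasing and 1-Lipschitz. It preserves signs, and $|g(u)|\le|u|\le(1+2\lambda)|g(u)|$. The Bregman distance splits as
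$$D=\sum_vE_v,\qquad E_v:=\int_0^{u_v}g\le\tfrac12u_v^2\le C\xi_v^2=C\kappa_vy_v^2.\tag{12}$$
With (6), this gives $D\asymp\|x-\hat x\|_2^2\asymp\|u\|_2^2$. As a function of $z_v$, the term $E_v$ is convex with derivative $y_v$, and $y_v$ is $\kappa_v^{-1}$-Lipschitz. A prime denotes the value after one step.

**Lemma 6.** *Let $e=vw$ be a pipe with $y_v>y_w$. For either step on $e$, we have $y_v\ge y_v'\ge y_w'\ge y_w$, and the content $F$ moved from $v$ to $w$ satisfies*
$$\kappa_e(y_v-y_w)\le F\le4(1+2\lambda)\,\kappa_e\max\{|y_v|,|y_w|\}.$$

*Proof.* As a function of $F$, the difference $y_v'-y_w'$ is nonincreasing and $\kappa_e^{-1}$-Lipschitz. The inexact step has $F=\kappa_e(y_v-y_w)$, so $y_v'\ge y_w'$. The exact step has $y_v'=y_w'$, so $F\ge\kappa_e(y_v-y_w)$. In both cases $F>0$, which gives the ordering of the levels.

Let $o$ be an endpoint of smaller capacity, so that $\kappa_o\le2\kappa_e$. Then
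$$F\le|z_o|+|z_o'|\le(1+2\lambda)\kappa_o(|y_o|+|y_o'|).$$
The ordering of the levels now gives the upper bound. ∎

For a function $G$ of the state, let $\Delta_eG$ be its change under a step on $e$. Put
$$Z=\sum_em_e|r_e|^p,\qquad\mathcal LG=\sum_em_e|r_e|^p\,\Delta_eG.$$
Given the current state, $\mathbb EG'=G+\mathcal LG/Z$. If $Z=0$, then $u=0$ and the run has stopped, so we may assume $Z>0$ in the one-step estimates.

### B.2 Part (a)

Define the *depth* of the vessels by $d(U_l)=d(W_l)=l$ and $d(V_l)=l+1$. Call the pipes $U_lV_l$ *crossing* and all other pipes *inner*. The vessels on an inner pipe $e$ have a common depth $d(e)$.

The pipes $U_lO$ and $W_lO$ have residuals of modulus $|\xi_{U_l}|$ and $|\xi_{W_l}|$. The row of $e=V_lU_{l+1}$ has an entry of modulus at least $1/\sqrt2$ at $V_l$, so $|\xi_{V_l}|\le\sqrt2\,(|r_e|+|\xi_{U_{l+1}}|)$. Thus every vessel satisfies
$$|\xi_v|\le3\max\{|r_e|:\ e\text{ inner},\ d(e)=d(v)\}.\tag{13}$$
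Together with (12), this proves (a).

### B.3 Part (b)

Let $\Lambda=N^{(q+2)/p}$. The hypothesis says that $N^{s|\theta|}\ge N\Lambda$. Define
$$\Phi=\sum_v\Lambda^{d(v)}E_v,\qquad\Sigma=\sum_{e\text{ inner}}\Lambda^{d(e)}m_e|r_e|^{p+2}.$$

*Inner pipes.* Here $\Delta_e\Phi=\Lambda^{d(e)}\Delta_eD$. By Lemma 2, these pipes contribute at most $-\Sigma/2$ to $\mathcal L\Phi$.

*Crossing pipes.* Let $e=U_lV_l$, $a=|y_{U_l}|$ and $h=|y_{U_l}-y_{V_l}|$. Convexity and Lemma 6 give $\Delta_eE_{U_l}\ge-a|F|\ge-C\kappa_ea(a+h)$. Therefore
$$\Delta_e\Phi=\Lambda^{l+1}\Delta_eD-(\Lambda^{l+1}-\Lambda^l)\Delta_eE_{U_l}\le\Lambda^{l+1}\kappa_e\big[-\tfrac12h^2+Ca(a+h)\big].$$
The bracket is positive only when $h\le Ca$. Multiplying by the weight $(\gamma_e/\kappa_e)h^p$ and using (10), we see that $e$ contributes to $\mathcal L\Phi$ at most
$$C\Lambda^{l+1}N^{-(l+s)\theta}a^{p+2}.\tag{14}$$

Every pipe $e=vw$ satisfies $m_e|r_e|^{p+2}=\gamma_e|y_v-y_w|^{p+2}$. The level difference along $U_lO$ is $a$, and along one of $U_lW_l$ and $W_lO$ it is at least $a/2$. These three pipes therefore contribute to $\Sigma$ at least
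$$c\Lambda^l\big(N^{-l\theta}+N^{-(l+2s)\theta}\big)a^{p+2}\ge c\Lambda^lN^{s|\theta|}N^{-(l+s)\theta}a^{p+2}\ge cN\Lambda^{l+1}N^{-(l+s)\theta}a^{p+2}.$$
Comparing with (14) and summing over $l$, the crossing pipes contribute at most $C\Sigma/N$. For $N\ge C$ we conclude that $\mathcal L\Phi\le-\Sigma/4$.

*Contraction per step.* Put $\zeta_v=\Lambda^{d(v)/2}|\xi_v|$. An inner pipe has $\kappa_e\le N^{-d(e)}$, so $m_e\ge\Lambda^{d(e)p/2}$. Each depth contains at most three vessels, so (13) gives
$$\Sigma\ge c\sum_v\zeta_v^{p+2}.$$
A pipe with index $l$ in Table 1 has $m_e\le CN^{s(q+2)}\Lambda^{lp/2}$, and its vessels have depth at least $l$. Also $|r_e|$ is at most the sum of $|\xi_v|$ over these vessels, and each vessel lies on at most four pipes. Hence
$$Z\le CN^{s(q+2)}\sum_v\zeta_v^p.$$
Applying (8) to $\zeta\in\mathbb R^n$ and then (12), we obtain
$$\Phi-\mathbb E\Phi'\ge\frac{\Sigma}{4Z}\ge\frac{c}{nN^{s(q+2)}}\sum_v\zeta_v^2\ge\frac{c\,\Phi}{LN^{s(q+2)}}.$$
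Since $D\le\Phi\le\Lambda^LD$, every starting point satisfies
$$\mathbb ED_k\le\Lambda^L\exp\Big(-\frac{ck}{LN^{s(q+2)}}\Big)D_0.$$
As $\log\Lambda\le C\log N$, this proves (b). ∎

## Appendix C. Proof of Lemma 5

At $x_0^*=0$ all vessels have positive levels. By Lemma 6, the levels, and hence the contents, remain nonnegative. By (10), every pipe satisfies $c/\Gamma\le\gamma_e\le C\Gamma$. Put $M=\max_vy_v$ and $Y=y_{U_L}$.

*Step 1: the flow through a pipe.* For $e=vw$, let $F$ be the signed content that a step on $e$ moves from $v$ to $w$, and put $Q_{vw}=m_e|r_e|^pF$. We claim that
$$\gamma_e\big(2^{-p}y_v^{p+1}-Cy_w^{p+1}\big)\le Q_{vw}\le C\gamma_ey_v^{p+1}.\tag{15}$$
If $y_v\ge y_w$, Lemma 6 gives $\gamma_e(y_v-y_w)^{p+1}\le Q_{vw}\le C\gamma_ey_v^{p+1}$, and convexity gives $(y_v-y_w)^{p+1}\ge2^{-p}y_v^{p+1}-y_w^{p+1}$. If $y_v<y_w$, Lemma 6 gives $-C\gamma_ey_w^{p+1}\le Q_{vw}\le0$, and (15) follows after enlarging $C$.

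*Step 2: a weighted content that is lost only at the last tank.* Let $J=2L$, and let $P_0,\dots,P_J$ be the path $U_0,V_0,U_1,\dots,U_L$. Define
$$\Psi=\sum_{j=0}^JH^jz_{P_j}.$$
Since $\kappa_{P_j}\le N^{-j/2}$ and $2H\le N^{1/4}$,
$$0\le u_{U_0}\le\Psi\le2\|u\|_\infty,\qquad\text{so}\qquad\Psi^2\le CD.\tag{16}$$
By (15) and $H\ge2$,
$$\begin{aligned}\mathcal L\Psi&=\sum_{j<J}(H^{j+1}-H^j)Q_{P_jP_{j+1}}-\sum_{l=0}^LH^{2l}\big(Q_{U_lO}+Q_{U_lW_l}\big)\\&\ge\sum_{j<J}H^j\Big(\frac{cH}\Gamma-C\Gamma\Big)y_{P_j}^{p+1}-C\Gamma H^JY^{p+1}.\end{aligned}$$
The constants here do not depend on $C_0$. Since $H=C_0\Gamma^2$, the last sum is nonnegative for large $C_0$. Thus
$$\mathcal L\Psi\ge-C\Gamma H^JY^{p+1}.\tag{17}$$

*Step 3: a function that decays slowly per step.* Every vessel is joined to the ground by a path of at most two pipes. Some pipe therefore has a level difference of at least $M/2$, and Lemma 2 gives
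$$\mathcal LD\le-\tfrac12\sum_{e=vw}\gamma_e|y_v-y_w|^{p+2}\le-\frac c\Gamma M^{p+2}.\tag{18}$$
Let
$$G=\Psi^2-\frac Dn.$$
We have $\mathcal L(\Psi^2)\ge2\Psi\mathcal L\Psi$ and $K=nC_0\Gamma^2H^J$. For large $C_0$, (17) and (18) give
$$\mathcal LG\ge\frac c{n\Gamma}\big(M^{p+2}-K\Psi Y^{p+1}\big).$$
We now fix $C_0$. If $M\ge K\Psi$, the right side is nonnegative because $Y\le M$. If $M<K\Psi$, it is at least $-cK^2\Psi^2Y^p/(n\Gamma)$. The pipe $U_LO$ alone gives $Z\ge cN^LY^p/\Gamma$. Dividing by $Z$, we obtain
$$\mathbb EG'\ge G-\frac{CK^2}{nN^L}\,\Psi^2\,\mathbf 1_{\{M<K\Psi\}}.\tag{19}$$
Initially $\Psi\ge1+\lambda$ and $D_0=n(\lambda+\frac12)$, so $G_0\ge\frac12$. By (16), $G\le CD$ at all times.

*Step 4: proof of (a).* Along the run, $\Psi^2\le CD_0\le Cn$. Hence (19) gives
$$C\,\mathbb ED_k\ge\mathbb EG_k\ge\tfrac12-CkK^2N^{-L},$$
which proves (a).

*Step 5: proof of (b).* The vessels other than $U_0$ have total capacity at most $6/N$. Suppose that $M<K\Psi$ and that $K^2\le cN$ with $c$ small enough. Then (12) and (16) give
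$$D\le\tfrac12\Psi^2+\frac{CM^2}N\le\Psi^2,$$
so $G\ge\Psi^2/2$. Put $\nu=\frac12N^{1-L}$. For small enough $c$, (19) now shows that $\mathbb EG'\ge(1-\nu)G$ whenever $G\ge0$. It follows that
$$\mathbb E\max\{G',0\}\ge(1-\nu)\max\{G,0\}$$
at every state of the run. Iterating, and using $1-\nu\ge e^{-2\nu}$ for $\nu\le\frac12$, we get
$$C\,\mathbb ED_k\ge\mathbb E\max\{G_k,0\}\ge\tfrac12\exp(-kN^{1-L}).\qquad∎$$

## Appendix D. Proofs of Theorems 2 and 3

In this appendix, the constants in $O(\cdot)$ may depend on all fixed parameters, but not on $m$ or on $p\in I$. Given $\delta>0$, we choose an integer $s$ with
$$s\delta/2\ge1+(p_++2)/p_-.\tag{20}$$
Then Lemma 4(b) applies whenever $|p-q|\ge\delta$ and $N\ge C$.

### D.1 Proof of Theorem 2

Fix $N\ge C$ so large that $2C_0\le N^{1/4}$ and $4\log C_0/\log N<\eta$. Consider $\mathcal C(q,s,L,N)$ as $L\to\infty$. By (9), $L$ and $n$ are $O(\log m)$. Lemmas 3 and 4 give both upper bounds.

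For $p=q$ we have $\Gamma=1$ and $H=C_0$. Lemma 5(a) gives $\mathbb ED_k\ge c$ for all
$$k\le k_*:=\big\lfloor cN^Ln^{-2}C_0^{-4L-2}\big\rfloor.$$
Since $D_0\le Cn$, (7) implies $T_q\ge ck_*/\log n$. Finally, (9) gives
$$\lim_{L\to\infty}\frac{\log(k_*/\log n)}{\log m}=\frac2{q+2}\Big(1-\frac{4\log C_0}{\log N}\Big)>\frac2{q+2}-\eta.$$
Together with $D\asymp\|x-\hat x\|_2^2$, this proves both lower bounds for large $L$. ∎

### D.2 Proof of Theorem 3

*The system.* Let $\epsilon=\min\{\eta/4,\ 1/(p_++2)\}$ and $h(q)=\max\{\phi(q)-\epsilon,\ \epsilon\}$. On $I$ we have
$$|h(q)-\phi(q)|\le\epsilon,\qquad\epsilon\le h(q)\le\frac2{q+2}-\epsilon<1.$$
Choose the following in order, independently of $m$:

1. $\delta\in(0,\epsilon]$ such that $|\phi(p)-\phi(q)|\le\epsilon$ whenever $|p-q|\le\delta$;
2. $s$ as in (20);
3. $L$ such that $s(p_++2)+1\le\epsilon(L+2s)$;
4. $\delta_0\in(0,\delta]$ such that $\delta_0(L+2s)(8L+4)\le1$;
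5. $q_1,\dots,q_R\in I$ such that every $p\in I$ is within $\delta_0$ of some $q_j$.

Let block $j$ be the cascade $\mathcal C(q_j,s,L,N_j)$ with $N_j=m^{h(q_j)/(L+2s)}$. By (9), it has
$$m_j=O\big(m^{h(q_j)(q_j+2)/2}\big)=O(m^{1-\epsilon})$$
rows. Let block $0$ consist of one unknown and $m-\sum_jm_j$ copies of the equation $x=1$. Our system is the block diagonal sum of these blocks. It has $m$ rows and $n=R(3L+2)+1$ columns.

By Lemma 4(a), and by (12) for block $0$, the whole system satisfies
$$D\le Cn\|r\|_\infty^2.\tag{21}$$
Lemma 3 now gives (a).

*A coupling.* Conditionally on selecting a row of block $j$, WRaSK selects it by the weighted rule of that block. A run on the whole system can therefore be generated from independent runs on the blocks. At each step, choose a block with probability proportional to its total sampling weight, and advance its run once. Let $D_k^{(j)}$ be the Bregman distance of block $j$ after $k$ of its own steps, and let $T_p^{(j)}$ be its halving time.

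*The lower bounds.* Given $p\in I$, choose $j$ with $|p-q_j|\le\delta_0$. For this block, $\Gamma^{8L+4}\le N_j^{1/2}$. Thus $K^2=O(N_j^{1/2})$ and $H=O(N_j^{1/12})$, and Lemma 5(b) applies for large $m$. The choice of $L$ gives $(L-1)/(L+2s)\ge1-\epsilon$, so
$$N_j^{L-1}\ge m^{h(q_j)-\epsilon}\ge m^{\phi(p)-3\epsilon}.$$
After $k$ steps in total, block $j$ has taken at most $k$ steps, and its distance is nonincreasing. Hence the run from $x_0^*=0$ satisfies
$$\mathbb ED_k\ge\mathbb ED^{(j)}_k\ge c\exp\big(-k/m^{\phi(p)-3\epsilon}\big).\tag{22}$$
Comparing with (7) as $k\to\infty$ gives
$$T_p\ge(\ln2)\,m^{\phi(p)-3\epsilon}.\tag{23}$$

*The upper bound for each block.* Lemma 3 and (12) give $T_p^{(0)}=O(1)$. If $|p-q_j|\ge\delta$, Lemma 4(b) and the choice of $L$ give $T_p^{(j)}=O(m^\epsilon\log m)$. If $|p-q_j|<\delta$, Lemmas 3 and 4(a) give
$$T_p^{(j)}=O\big(m_j^{2/(p+2)}\big)=O\big(m^{h(q_j)(q_j+2)/(p+2)}\big)=O\big(m^{h(q_j)+\delta}\big).$$
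In every case,
$$T_p^{(j)}=O\big(m^{\phi(p)+3\epsilon}\big).\tag{24}$$

*The upper bound for the whole system.* Take any starting point with $D_0>0$, and let $\tau$ be the first $k$ with $D_k\le D_0/4$. By (21), there is $c_1\in(0,1)$, independent of $m$, such that the total sampling weight before time $\tau$ is at least $(c_1D_0)^{p/2}$.

Put $\rho=\frac12c_1(2m)^{-2/p}$. Call a block *active* while its Bregman distance exceeds $\rho D_0$. By (6), the rows of the inactive blocks have total weight at most
$$m(2\rho D_0)^{p/2}=\tfrac12(c_1D_0)^{p/2}.$$
So each step before $\tau$ falls in an active block with conditional probability at least $\frac12$.

By Markov's inequality, (7) and $D_0^{(j)}\le D_0$, the expected number of steps taken in block $j$ while it is active is at most
$$\sum_{k\ge0}\mathbb P\big(D_k^{(j)}>\rho D_0\big)\le\sum_{k\ge0}\min\big\{1,\ \rho^{-1}2^{-\lfloor k/T_p^{(j)}\rfloor}\big\}\le T_p^{(j)}\big(\log_2(1/\rho)+3\big).$$
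Summing over the blocks and using (24), we get $\mathbb E\tau=O(m^{\phi(p)+3\epsilon}\log m)$, uniformly in the starting point. For $k\ge4\,\mathbb E\tau$,
$$\mathbb ED_k\le\tfrac14D_0+D_0\,\mathbb P(\tau>k)\le\tfrac12D_0.$$
Therefore
$$T_p=O\big(m^{\phi(p)+3\epsilon}\log m\big).\tag{25}$$

Since $3\epsilon<\eta$, (23) and (25) give (b) for large $m$. Finally, $D\asymp\|x-\hat x\|_2^2$, and $D_0=n(\lambda+\frac12)$ at the origin. Thus (22), (25) and (7) give (c). ∎
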